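# Towards Calibrated Velocity Fields: Optimal Simultaneous Inference in GNSS Networks without a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocities estimated from Global Navigation Satellite System (GNSS) networks usually receive their error bars from a noise model selected at each station, although a random walk too weak to be detected can dominate the error. We determine how short $S$ velocity intervals can be if they must cover simultaneously, whatever the Gaussian noise spectrum of each signal between white noise and random walk. For methods that treat the signals separately, the answer is a water-filling formula. Under flicker noise of amplitude $\sigma$ and with $n$ days of data, the best half-length is asymptotically $\sqrt{2\pi}\,\sigma(\log S)/n$, against order $\sigma\sqrt{\log S}/n$ when the noise is known. We show that a joint analysis breaks this barrier without assuming that stations share a noise model. The optimal order becomes $(\sigma/n)\max\{\sqrt{\log S},\log m\}$, where $m$ is the unknown number of signals whose spectrum bends at the lowest frequencies. One procedure attains this order for every $m$, with the exact constant when the second term dominates. It has finite-sample coverage under missing data, offsets and spatially correlated noise, and its cost is linear up to logarithmic factors.

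*Keywords:* Honest Confidence Intervals, Flicker Noise, Missing Data, Model Selection, Multiplicity, Water-Filling

## 1 Introduction

Permanent GNSS stations measure the motion of the Earth's crust, and their estimated velocities are the input to strain maps, fault models and reference frames. Many effects of interest, such as strain in plate interiors, are about as large as the estimation error. This error is governed by the noise at periods comparable to the length of the record (Mao et al., 1999; Williams, 2003), which is where a record says least about its noise. In particular, a random walk can be undetectable beneath flicker noise and still dominate the velocity uncertainty (Langbein, 2012).

Voirol et al. (2026) analyzed 14,379 North American signals, aiming at a velocity field with calibrated intervals at all stations. Their wavelet method, WAMORE, is much faster than maximum likelihood and selects one of six noise models for each signal. Its distribution theory, however, concerns stationary noise of known form. In their emulation study with a random walk, coverage after selection only approaches the nominal level as the record lengthens. Each signal is also processed on its own.

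A velocity map is read by looking for stations that stand out, so one would like all its intervals to cover at once. We ask how short such intervals can be when the noise is unknown, and whether the network offers anything beyond the sum of its stations.

**Contributions:** We answer both questions for a nonparametric class that contains all sums of white, flicker, power-law and random walk noise with spectral indices between 0 and 2. More specifically:

1. We find the *exact asymptotic length* of the shortest valid interval for one signal as the error level tends to zero. This is also the limit of all station-by-station methods (Theorems 1 and 4).
2. We construct joint intervals with *finite-sample simultaneous coverage*. Every signal may have its own spectrum, gaps and offsets, and the noise may be spatially correlated (Theorem 2).
3. We prove that these intervals are *optimal among equivariant joint methods*. The price of not knowing the noise depends on the number of anomalous signals, and it is only a constant factor below an explicit threshold (Theorems 3 and 4).
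4. We show that the lower bounds *persist within the usual parametric models*, so that better model selection cannot remove them (Proposition 1).

**Organization:** Section 2 describes the data and Section 3 the standard model and earlier work. Section 4 introduces the method, Section 5 presents its optimality, and Section 6 concludes. Formal statements and complete proofs are in the appendices.

## 2 Geodetic Network Data

A network consists of $S$ signals, each being one coordinate of one station. Signal $i$ spans days $0,\dots,n_i$ and is observed on a subset $\mathcal T_i$ of them. These subsets are fixed, or independent of the noise and conditioned on. The data of Voirol et al. (2026) are the motivating case, with records of more than ten years and less than 40% of days missing. We drop the index $i$ when discussing one signal.

## 3 Current Modeling Approaches

The standard model for a signal is
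$$Y_t=(X\beta)_t+\varepsilon_t,\qquad t\in\mathcal T. \tag{1}$$
The known matrix $X$ has at most $p$ columns. These are an intercept, the time $t$, and typically seasonal terms, offsets and post-seismic relaxations. The coefficient $b$ of $t$ is the velocity, which we assume identifiable.

We take the noise to be centered and Gaussian with stationary increments $\Delta_t=\varepsilon_t-\varepsilon_{t-1}$, its level being absorbed by the intercept. Write
$$\operatorname{cov}(\Delta_s,\Delta_t)=\frac1\pi\int_0^\pi g(\lambda)\cos\{\lambda(s-t)\}\,d\lambda,\qquad \omega(\lambda)=2\sin(\lambda/2).$$
The spectrum of the positions is then $f=g/\omega^2$. Power-law noise of index $\kappa$ has $f=\sigma^2\omega^{-\kappa}$, and $\kappa=0,1,2$ give white noise, flicker noise and random walk.

### 3.1 Existing Methodologies

Geodetic practice fits a few parametric forms of $f$, by likelihood (Bos et al., 2013) or by wavelet moments (Voirol et al., 2026), and treats the selected fit as true. Such plug-in inference is generally not uniformly valid (Leeb and Pötscher, 2005). Dmitrieva et al. (2015) pool stations to detect weak random walks, assuming that they have common noise parameters.

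The closest theory comes from autocorrelation-robust inference. Pötscher and Preinerstorfer (2019) show that common trend tests cannot control size unless the class of spectra is strongly restricted. Müller and Watson (2022) studentize with low-frequency projections and give conditions for finite-sample validity over mixtures of covariances. Dou (2024) derives optimal tests for a Gaussian mean under a Whittle-type approximation and a known bound on persistence. His least favorable spectrum and weighted cosine statistic are the antecedents of the water-filling structure used here, although our weights must adapt to an unknown spectrum. These works do not address simultaneous inference for many series.

We assess length at each individual spectrum, in the spirit of Cai et al. (2013). Our use of an estimated multiplicity is related to the plug-in Bonferroni rule of Schweder and Spjøtvoll (1982) and to the treatment of nuisance parameters by Berger and Boos (1994).

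## 4 Network-Calibrated Regression

### 4.1 A Noise Class in Place of a Noise Model

Let
$$\mathcal G=\{g:(0,\pi]\to(0,\infty)\ :\ g\text{ is nondecreasing and }g/\omega^2\text{ is nonincreasing}\}.$$
Thus the position spectrum decreases with frequency, but no faster than that of a random walk. The class is closed under sums, mixtures and maxima. It contains power laws with $0\le\kappa\le2$ and positively correlated AR(1) processes. It therefore also contains Matérn processes of smoothness at most $1/2$, which are mixtures of the latter.

**Assumption 1 (Noise):** *Each $\varepsilon_i$ has increment spectrum $g_i\in\mathcal G$ and is the sum of a local and a shared part. The local parts are centered Gaussian with stationary increments, and are independent of each other and of all shared parts. Their increment spectra are at least $\phi g_i$, for a known $\phi\in(0,1]$.*

No relation among the $g_i$ is assumed, and the shared parts may be correlated in any way. Independent signals correspond to $\phi=1$.

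### 4.2 Inference for One Signal

For an integer $1\le d\le n$, let $\hat b_d$ be the generalized least squares (GLS) estimator of $b$ under the working spectrum $1+\omega^2/\omega(\pi d/n)^2$, which is a random walk plus white noise. Let $s_d^2$ be its variance under that working spectrum.

The actual noise is measured through block means. Fix $\delta\in(0,1)$, and let $\bar k\ge7$ bound all indices $k$ used below. Cut the record into $M=\lceil\bar k^2/\delta\rceil$ consecutive blocks of $\ell=\lfloor(n+1)/M\rfloor$ days, ignoring the remainder. Call a block *dense* if at least $\delta\ell$ of its days are observed. Let $\bar Y_1,\dots,\bar Y_D$ be the means of the dense blocks in time order, and form
$$\sum_{q=1}^D c^{(j)}_q\bar Y_q,\qquad c^{(j)}_q=\cos\{\pi j(q-\tfrac12)/D\},\qquad j=1,\dots,k.$$
Regress these $k$ coefficients on the corresponding coefficients of $X$, using their covariance under a unit random walk. Let $R_k$ be the GLS residual sum of squares. We assume throughout that $\ell\ge1$ and $D>\bar k$.

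For an error level $e^{-\Lambda}$ with $\Lambda\ge1$, put
$$d=\lceil\Lambda^{1/2}\rceil,\qquad K=\lceil\Lambda^{3/2}\rceil,\qquad \nu=d+p,\qquad \eta=2(\Lambda+3\sqrt K)/K.$$
Compute $\Gamma_0=0$ and $\Gamma_l=\min_{1\le k\le l}\{R_{\nu+k}+e^\eta\Gamma_{l-k}\}$ for $l\le K$. The interval is
$$\mathcal J(\Lambda)=\hat b_d\pm s_d\{(e^\eta-1)\Gamma_K\}^{1/2}. \tag{2}$$
It misses $b$ with probability at most $e^{-\Lambda}$, for every $g\in\mathcal G$ and every such design (Theorem 1).

### 4.3 Inference for the Network

Taking $\Lambda\approx\log S$ in (2) protects against a hidden random walk at every signal. If many signals had one, however, some would reveal it through a large low-frequency residual. We therefore count large residuals and pay only for the multiplicity that this count leaves possible.

Write $Q(y)=\mathbb P(\xi^2>y)$ for a standard normal $\xi$, and $j(x)=\lceil\log\max\{2x,8\log(4/\alpha)\}\rceil$.

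**Algorithm 1 (Network calibration)**

1. **Input:** the signals, the level $\alpha$, the fraction $\phi$ and thresholds $\hat\tau_i>0$.
2. Count $F=\#\{i:R_{i,p+1}>\hat\tau_i\}$.
3. For integers $j(F)\le j\le j(S)$ and $1\le r\le j$, set
$$\alpha_{jr}=\frac{\alpha e^{-j}}{11r^2},\qquad y_{jr}=\frac2r\log\frac1{\alpha_{jr}},\qquad \Lambda_{jr}=\big\lceil-\log\{\alpha_{jr}Q(y_{jr})\}\big\rceil.$$
4. Let $I_{i,jr}$ be the smallest interval containing both $\mathcal J_i(\Lambda_{jr})$ and $\hat b_{i,1}\pm s_{i,1}\{16(1+r)\hat\tau_i/\phi\}^{1/2}$.
5. **Output:** $I_i=\mathcal J_i\{\log(4S/\alpha)\}\cap\bigcap_{j,r}I_{i,jr}$.

Coverage holds for any fixed thresholds, so a poor choice only costs length. It also holds for data-driven thresholds that concentrate (Theorem 2). To adapt to unknown amplitudes and spectral indices we use
$$\hat\tau_i=c_1(\log S)\,R_{i,K_0}^2\big/R_{i,K_0^2},\qquad K_0=\lceil\log^2S\rceil, \tag{3}$$
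where $c_1$ is a sufficiently large constant depending only on $\delta$ and $p$. The ratio extrapolates the spectrum linearly on a log-log scale.

## 5 Optimal Uncertainty of a Velocity Field

Let $h(x)=x-1-\log x$ for $x\le1$ and $h(x)=0$ for $x>1$. Define
$$L_g(\Lambda)^2=\sup_{0<\rho\le g(\pi)}\rho\Big\{\frac{2\Lambda}n-J_g(\rho)\Big\},\qquad J_g(\rho)=\frac1\pi\int_0^\pi h\{g(\lambda)/\rho\}\,d\lambda. \tag{4}$$
As $\Lambda\to\infty$, $L_g(\Lambda)$ is the shortest half-length that a valid equivariant interval can have at $g$, and (2) attains it under the conditions of Theorem 1.

At an interior maximizer of (4),
$$L_g(\Lambda)^2=\frac1\pi\int_0^\pi(\rho-g)_+,\qquad \frac n{2\pi}\int_0^\pi\log_+(\rho/g)=\Lambda.$$
This is the water-filling power needed to transmit $\Lambda$ nats through a channel with noise spectrum $g$ (Shannon, 1949). If $f(\lambda)\sim\sigma^2\lambda^{-\kappa}$ at zero, with $0\le\kappa<2$, and if $\Lambda/n\to0$, then
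$$L_g(\Lambda)^2\sim\frac{2\sigma^2\Lambda}{(3-\kappa)n}\Big\{\frac{2\pi\Lambda}{(2-\kappa)n}\Big\}^{2-\kappa}. \tag{5}$$

Call a signal *regular* if
$$\frac12\le\frac{g(\pi/n)\,g(\pi K_0^2/n)}{g(\pi K_0/n)^2}\le2,$$
and *anomalous* otherwise. Any fixed spectrum that behaves like a power law at zero is regular once $n/\log^4S$ is large. A random walk that emerges from flicker noise only among the lowest frequencies is the typical anomaly.

Let $v(g)$ be the variance of the GLS velocity when $g$ is known. Our main result (Theorems 3 and 4) concerns networks with at most $m$ anomalous signals. The optimal simultaneous half-length at a regular signal is of order
$$\max\big\{\sqrt{v(g)\log S},\ L_g(\log m)\big\}. \tag{6}$$
Algorithm 1 attains (6) without knowing $m$ or any spectrum. When the second term dominates, its constant is exact.

For white plus flicker noise, the results read as follows.

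| Setting | Optimal simultaneous half-length |
|---|---|
| All spectra known | $\asymp(\sigma/n)\sqrt{\log S}$ |
| Spectra unknown, separate analyses | $\sim\sqrt{2\pi}\,(\sigma/n)\log S$ |
| Spectra unknown, joint analysis, $\log m=O(\sqrt{\log S})$ | $\asymp(\sigma/n)\sqrt{\log S}$ |
| Spectra unknown, joint analysis, $\log m\gg\sqrt{\log S}$ | $\sim\sqrt{2\pi}\,(\sigma/n)\log m$ |

For a general index $\kappa<2$, the known-noise order is attainable exactly when $\log m=O\{(\log S)^{1/(3-\kappa)}\}$.

### 5.1 Implications for Model Selection

The lower bounds do not come from the size of $\mathcal G$. Suppose that the white and flicker amplitudes are known and that only a random walk amplitude is unknown. The bounds in the table then still hold with $\sqrt\pi$ in place of $\sqrt{2\pi}$ (Proposition 1). In the two regimes with exact constants, protection against all of $\mathcal G$ thus costs at most a further factor $\sqrt2$.

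In particular, consider any equivariant station-by-station rule that, with probability bounded away from zero, reports intervals of the known-noise order under white plus flicker noise. Its worst-case simultaneous coverage tends to zero, even within this small family. The harmful random walk variance is of order $\sigma^2(\log S)/n$, so longer records move the difficulty to smaller amplitudes without removing it.

## 6 Conclusion

A velocity field can be given guaranteed simultaneous coverage without selecting noise models. Separate analyses must pay the water-filling price at the multiplicity of the whole network. A joint analysis pays it only at the multiplicity of the anomalous signals.

The results assume Gaussian noise with stationary increments, spectra no steeper than a random walk, and a known lower bound $\phi$ on the local share of the noise. The exact constants also require scattered gaps, and long memory if gaps are present (Assumption 3). We have not identified the constant when the first term of (6) dominates. Finally, the tuning constants were chosen to keep the proofs short, and we make no claim about numerical gains at present network sizes.

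# Appendices

The appendices have two parts:

1. **Statistical Properties** (Appendix A) covers notation, auxiliary results, the low-frequency residuals, the single-signal interval, the network intervals and the lower bounds.
2. **Designs and Computation** (Appendix B) verifies the design assumptions for the usual trajectory model and gives the computational cost.

## A Statistical Properties

### A.1 Notation

For $U\in\mathbb R^n$ write $\hat U(\lambda)=\sum_tU_te^{\mathrm i\lambda t}$, and define $\Sigma_g$ by $U^\top\Sigma_gU=\pi^{-1}\int_0^\pi g|\hat U|^2$. This is the covariance matrix of $\Delta$. By Bessel's inequality, every orthonormal system $(U_j)$ satisfies
$$\sum_j|\hat U_j(\lambda)|^2\le n. \tag{7}$$

We identify weights $u$ on $\{0,\dots,n\}$ that sum to zero with their tail sums $U_t=\sum_{s\ge t}u_s$. Then $u^\top\varepsilon=U^\top\Delta$ and $|\hat u|=\omega|\hat U|$.

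Weights $a$ supported on $\mathcal T$ are *unbiased* if $a^\top X\beta=b$ for all $\beta$. Their tail sums satisfy $\sum_tA_t=1$, so $\|A\|^2\ge1/n$. Minimizing over unbiased weights gives
$$v(g)=\min A^\top\Sigma_gA,\qquad s_d^2=\min\{\|A\|^2+\|a\|^2/\omega(\pi d/n)^2\}.$$
In particular, $s_d$ is nonincreasing in $d$.

Let $\mathcal N$ consist of the tail sums of weights $u$ supported on $\mathcal T$ with $X^\top u=0$. For $c\in\mathbb R^D$ with zero sum, let $u(c)$ be the weights of $\sum_qc_q\bar Y_q$. Let $\mathcal V_k$ be the span of $U(c^{(1)}),\dots,U(c^{(k)})$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal V_k\cap\mathcal N$. These projections are nested, and
$$R_k=\|\Pi_k\Delta\|^2,\qquad k-p+1\le\operatorname{rank}\Pi_k\le k.$$

Put $\gamma(y)=g\{\pi\min(y/n,1)\}$ and $G(y)=\int_0^y\gamma$. For $\rho\le g(\pi)$ we have $nJ_g(\rho)=\int_0^\infty h\{\gamma(y)/\rho\}\,dy$.

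Half-lengths are denoted by $H$. Constants $C$ may change from line to line. They depend only on $\alpha,\phi,\delta,p,c_1$ and the constant $C_0$ below.

### A.2 Auxiliary Results

We first collect the classical facts that we use.

**Lemma 1:**

1. *(Anderson, 1955.) If $Z$ is a centered Gaussian vector and $B$ is symmetric and convex, then $\mathbb P(Z+x\in B)\le\mathbb P(Z\in B)$ for every $x$.*
2. *(Laurent and Massart, 2000, Lemma 1.) If $R=\sum_j\lambda_j\xi_j^2$ with independent standard normal $\xi_j$ and $0\le\lambda_j\le\bar\lambda$, then $\mathbb P\{|R-\mathbb ER|>2(\bar\lambda x\,\mathbb ER)^{1/2}+2\bar\lambda x\}\le2e^{-x}$ for $x>0$.*
3. *(Apostol, 1976, Theorem 14.5.) The integer $K$ has at most $\exp(\pi\sqrt{2K/3})\le e^{3\sqrt K}$ partitions.*
4. *(Mills' ratio.) The function $e^{y/2}Q(y)$ is nonincreasing and lies between $1/(2+2\sqrt y)$ and $1$.*

**Lemma 2:** *Let $g\in\mathcal G$ and $\theta\ge1$.*

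1. *We have $\gamma(\theta y)\le\theta^2\gamma(y)$. Hence $G(\theta y)\le\theta^3G(y)$ and $y\gamma(y)\le3G(y)$.*
2. *For $x\in(0,\pi]$, $U^\top\Sigma_gU\le g(x)\{\|U\|^2+\|u\|^2/\omega(x)^2\}$. Hence $\operatorname{var}(\hat b_d)\le\gamma(d)s_d^2$.*
3. *For $0<y\le n$, $\Sigma_g\succeq\gamma(y)(I-P_y)$, where $0\preceq P_y\preceq I$ and $\operatorname{tr}P_y=y$.*
4. *We have $\gamma(1)/(8n)\le v(g)\le\gamma(1)s_1^2$.*
5. *We have $L_g(\theta\Lambda)^2\le\theta^3L_g(\Lambda)^2$ and $\frac23\Lambda\gamma(\Lambda)\le nL_g(\Lambda)^2\le2e^3\Lambda\gamma(\Lambda)$. Moreover, (5) holds.*

*Proof.* Part 1 follows because $f$ is nonincreasing and $\omega$ is concave. Part 2 follows from $g\le g(x)\{1+\omega^2/\omega(x)^2\}$. For part 3, let $P_y$ be the matrix $\Sigma$ associated with the indicator of $(0,\pi y/n]$. Taking $y=1/2$ gives $\Sigma_g\succeq\gamma(1)I/8$, and part 4 follows.

For part 5, a change of variable and part 1 give $J_g(\rho)\ge\theta J_g(\rho/\theta^2)$, which implies the first inequality. At $\rho=\gamma(\Lambda)$ we have $nJ_g(\rho)\le\Lambda\int_0^1h(y^2)\,dy=4\Lambda/3$, which gives the lower bound. Conversely, $nJ_g(\rho)\ge\Lambda h\{\gamma(\Lambda)/\rho\}$. The bracket in (4) is therefore positive only if $\rho\le e^3\gamma(\Lambda)$, which gives the upper bound.

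Under the conditions of (5), the last inequality restricts $\rho$ to a shrinking neighborhood of zero. With $a=2-\kappa$ we have $\int_0^1h(y^a)\,dy=a^2/(1+a)$. Monotonicity of $h$ then gives
$$J_g(\rho)\sim\frac{a^2}{\pi(1+a)}(\rho/\sigma^2)^{1/a}\qquad(\rho\to0).$$
With this expression, (4) is maximized at $\rho=\sigma^2\{2\pi\Lambda/(an)\}^a$, which yields (5). ∎

### A.3 Low-Frequency Residuals Under Missingness

Bounds on length require the design to carry enough information.

**Assumption 2 (Design):** *$D\ge\delta M$ and $ns_1^2\le C_0$.*

Both conditions can be checked from $X$ and $\mathcal T$, and they allow long outages. Exact constants require the following condition along a sequence of problems.

**Assumption 3 (Scattered gaps):** *Assumption 2 holds, $\bar k\to\infty$, $M=o(n)$, all blocks are dense, and $\lim_{d\to\infty}\limsup_n ns_d^2=1$. In addition, either no day is missing or $f(\pi/\ell)/f(\pi\bar k/n)\to0$.*

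The last ratio tends to zero whenever $f(\lambda)\sim\sigma^2\lambda^{-\kappa}$ with $\kappa>0$. Appendix B verifies the other conditions for Markov missingness.

**Lemma 3:** *Let $g\in\mathcal G$ and $k\le\bar k$.*

1. *Under Assumption 2, $\|\Pi_k\Sigma_g\Pi_k\|_{\rm op}\le C\gamma(k)$ and $\mathbb ER_k\le CG(k)$. If $k\ge4p$, then $\mathbb ER_k\ge k\gamma(k)/16$.*
2. *Under Assumption 3, $\mathbb ER_k\le\{1+Ck^{-1/2}+o(1)\}G(k)$, uniformly in $k$.*

*Proof.* Put $N=D\ell\ge\delta n/2$, $\vartheta=\pi k/D\le\pi/\bar k\le1/2$ and $x_k=\pi k/N=\vartheta/\ell$.

*Part 1.* Write $\bar c_q=\sum_{q'>q}c_{q'}$. The vectors $c^{(j)}$ are orthogonal with squared norm $D/2$. The vectors $\bar c^{(j)}_q=-\sin(\pi jq/D)/\omega(\pi j/D)$ are also orthogonal. Hence $\|c\|\le\vartheta\|\bar c\|$ on the span of $c^{(1)},\dots,c^{(k)}$.

On the $q$th dense block, $U(c)$ differs from $\bar c_q$ by at most $|c_q|$. Therefore
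$$\|U(c)\|^2\ge\ell(\|\bar c\|-\|c\|)^2\ge\frac{\|c\|^2}{4\ell x_k^2},\qquad \|u(c)\|^2\le\frac{\|c\|^2}{\delta\ell}. \tag{8}$$
Thus $\|u\|^2\le C(k/n)^2\|U\|^2$ on $\mathcal V_k$. Lemma 2(2) with $x=\pi k/n$ gives the operator bound, and so $\mathbb ER_k\le Ck\gamma(k)\le CG(k)$. Lemma 2(3) gives $\mathbb ER_k\ge\gamma(k/2)(k/2-p)$, which is at least $k\gamma(k)/16$ when $k\ge4p$.

*Part 2.* Now $N/n\to1$. Let $(U_j)$ be an orthonormal basis of $\mathcal V_k$. Put $x=(1+k^{-1/2})x_k$ and $\Phi(u)=\pi^{-1}\int_x^\pi f|\hat u|^2$. By (7),
$$\mathbb ER_k\le G(nx/\pi)+\sum_j\Phi(u_j).$$
The first term is at most $\{1+Ck^{-1/2}+o(1)\}G(k)$. By (8), the Gram matrix of the $U(c^{(j)})$ has smallest eigenvalue at least $D/(8\ell x_k^2)$. Hence
$$\sum_j\Phi(u_j)\le\frac{8\ell x_k^2}D\sum_{j\le k}\Phi\{u(c^{(j)})\}. \tag{9}$$

Fix $j\le k$ and define
$$\tilde u_t=\frac{\sin(x_j/2)}{\sin(\ell x_j/2)}\cos\{x_j(t+\tfrac12)\},\qquad 0\le t<N,$$
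with $\tilde u_t=0$ elsewhere. Then $|\tilde u_t|\le2/\ell$, and $\tilde u$ sums to $c^{(j)}_q$ on block $q$. Summing two geometric series bounds its Fourier transform by $2\pi/\{\ell(\lambda-x_k)\}$ on $[x,\pi]$. It follows that $\Phi(\tilde u)\le Cf(x_k)k^{-1/2}D/\ell$.

The difference $e=u(c^{(j)})-\tilde u$ sums to zero on every block. Its tail sums are therefore bounded by 3 and vanish outside the blocks. Also, $\|e\|^2\le CD/\ell$. Lemma 2(2) at frequency $\pi/\ell$ gives $\Phi(e)\le Cf(\pi/\ell)D/\ell$.

If no day is missing, then $|e_t|\le2\vartheta/\ell$, and this bound gains a factor $\vartheta^2$. We have $f(x_k)\ge f(\pi/\ell)$ and $f(x_k)\ge f(\pi\bar k/n)/4$. Either alternative in Assumption 3 thus gives $\Phi(e)=o(1)f(x_k)D/\ell$.

The right side of (9) is consequently at most $Ckx_k^2f(x_k)\{k^{-1/2}+o(1)\}$. Since $kx_k^2f(x_k)\le CG(k)$, the proof is complete. ∎

### A.4 The Single-Signal Interval

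**Theorem 1 (One signal):** *Let $g\in\mathcal G$ and $\Lambda\ge1$, and let $H$ be the half-length of (2).*

1. *For every design, $\mathbb P\{b\notin\mathcal J(\Lambda)\}\le e^{-\Lambda}$.*
2. *Under Assumption 2, $\mathbb EH^2\le CL_g(\Lambda)^2$.*
3. *Under Assumption 3, $\mathbb EH^2\le\{1+o(1)\}L_g(\Lambda)^2$ as $\Lambda\to\infty$.*

The estimator and the residuals need not be independent. We therefore begin with a tail bound that allows for their correlation.

**Lemma 4:** *Let $W\succeq0$ be a fixed matrix with eigenvalues $w_1\ge w_2\ge\cdots$. For every $g\in\mathcal G$,*
$$\mathbb P\{(\hat b_d-b)^2>s_d^2\Delta^\top W\Delta\}\le\prod_{j>d+1}(1+w_j)^{-1/2}.$$

*Proof.* Write $\zeta=\hat b_d-b=A^\top\Delta$ and $\rho=\gamma(d)$. The vector $\tilde\Delta=\Delta-\mathbb E(\Delta\mid\zeta)$ is independent of $\zeta$. By Lemma 2(3),
$$\operatorname{var}(U^\top\tilde\Delta)=\min_z(U-zA)^\top\Sigma_g(U-zA)\ge\rho\min_z(U-zA)^\top(I-P_d)(U-zA).$$
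The last minimum equals $U^\top(I-P)U$, where $P-P_d$ has rank at most one and $0\preceq P-P_d\preceq I-P_d$. Thus $0\preceq P\preceq I$ and $\operatorname{tr}P\le d+1$.

Conditionally on $\zeta$, Lemma 1(1) shows that replacing $\Delta$ by $\tilde\Delta$ can only increase the probability. Since $\operatorname{var}\zeta\le\rho s_d^2$, that probability is at most
$$\mathbb E\exp\{-\tilde\Delta^\top W\tilde\Delta/(2\rho)\}\le\det\{I+W^{1/2}(I-P)W^{1/2}\}^{-1/2}.$$
The log-determinant is concave in $P$, and $P$ is a convex combination of orthogonal projections of rank at most $d+1$. For each such projection, interlacing shows that the determinant is at least $\prod_{j>d+1}(1+w_j)$. ∎

*Proof of Theorem 1.* Unrolling the recursion gives
$$\Gamma_K=\min\sum_le^{\eta(l-1)}R_{\nu+k_l},$$
where the minimum is over sequences of positive integers with sum $K$. As $R_k$ is nondecreasing in $k$, we may restrict it to partitions $k_1\ge k_2\ge\cdots$.

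*Coverage.* For a given partition, put
$$W=(e^\eta-1)\sum_le^{\eta(l-1)}\Pi_{\nu+k_l},\qquad k'_j=\#\{l:k_l\ge j\}.$$
The projections are nested and $\operatorname{rank}\Pi_{\nu+k}\ge d+1+k$. Hence $w_{d+1+j}\ge e^{\eta k'_j}-1$. Since $\sum_jk'_j=K$, the bound in Lemma 4 is at most $e^{-\eta K/2}=e^{-\Lambda-3\sqrt K}$. A union bound over partitions, with Lemma 1(3), proves part 1.

*Length.* Suppose that $\mathbb ER_k\le C_1G(k)$ for $\nu<k\le\nu+K$. By Lemma 3, we may take $C_1=C$ in part 2 and $C_1=1+o(1)$ in part 3. With $\gamma_j=\gamma(\nu+j)$ we have $G(\nu+k)\le\nu\gamma_1+\sum_{j\le k}\gamma_j$.

Give the cell $(l,j)$, for $l\ge1$ and $1\le j\le K$, the price $e^{\eta(l-1)}\gamma_j$. Select the $K$ cheapest cells, breaking ties in favor of smaller $j$. They form the diagram of a partition. Let $\rho$ be the highest selected price, so that $\rho\le\gamma_K$.

For each $j$,
$$\eta\sum_l(\rho-e^{\eta(l-1)}\gamma_j)_+\ge\int_0^\infty(\rho-e^z\gamma_j)_+\,dz=\rho h(\gamma_j/\rho).$$
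The total selected price is therefore at most $(\rho/\eta)\{\eta K-\sum_jh(\gamma_j/\rho)\}$.

For $y\le\nu+K$ we have $h\{\gamma(y)/\rho\}\le2\log\{(\nu+K)/y\}$, and for larger $y$ the left side vanishes. By monotonicity,
$$\sum_jh(\gamma_j/\rho)\ge\int_{\nu+1}^\infty h\{\gamma(y)/\rho\}\,dy\ge nJ_g(\rho)-2(\nu+1)\{1+\log(\nu+K)\}.$$
If the partition has $l_0$ rows, the terms $\nu\gamma_1$ contribute
$$\nu\gamma_1\frac{e^{\eta l_0}-1}{e^\eta-1}\le\frac{\nu\rho e^\eta}{e^\eta-1}\le\frac{\nu\rho(1+\eta)}\eta.$$

Evaluating the minimum at this deterministic partition gives
$$\mathbb EH^2\le C_1\,ns_d^2\,\frac{e^\eta-1}\eta\,L_g(\Lambda^+)^2,$$
where
$$\Lambda^+=\Lambda+3\sqrt K+(\nu+1)\{1+\log(\nu+K)\}+\nu(1+\eta)/2.$$
For all $\Lambda\ge1$ we have $\eta\le8$ and $\Lambda^+\le C\Lambda$. As $\Lambda\to\infty$, we have $\eta\to0$ and $\Lambda^+/\Lambda\to1$. Lemma 2(5) completes the proof. ∎

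### A.5 The Network Intervals

Call the thresholds *stable* if there are deterministic numbers $\tau_i>0$, possibly depending on the spectra, such that
$$\mathbb P(\tau_i/8\le\hat\tau_i\le\tau_i\text{ for all }i)\ge1-\alpha/4.$$
Fixed thresholds are always stable.

**Theorem 2 (Simultaneous coverage):** *Under Assumption 1, for any designs and stable thresholds, Algorithm 1 satisfies*
$$\mathbb P(b_i\in I_i\text{ for all }i)\ge1-\alpha.$$

*Proof.* Put $y_i=2\tau_i/\{\phi\gamma_i(1)\}$, $q_i=Q(y_i)$ and $\mu=\sum_iq_i$. We show that $F$ bounds $\mu$, and that $\mu$ is the only multiplicity that must be paid for.

*The count.* The range of $\Pi_{i,p+1}$ has dimension at least two, and $\operatorname{tr}P_1=1$. It therefore contains a unit vector $U_i$ with $U_i^\top P_1U_i\le1/2$. By Lemma 2(3), the local part of $U_i^\top\Delta_i$ has variance at least $\phi\gamma_i(1)/2$. Also, $R_{i,p+1}\ge(U_i^\top\Delta_i)^2$.

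Conditionally on the shared parts, the events $\{R_{i,p+1}>\tau_i\}$ are thus independent. By Lemma 1(1), their probabilities are at least $q_i$. Chernoff's bound shows that their number $F^\circ$ satisfies $\mathbb P(F^\circ<\mu/2)\le e^{-\mu/8}$. Hence
$$\mu\le\max\{2F^\circ,8\log(4/\alpha)\}$$
with probability at least $1-\alpha/4$.

On the stability event we have $F\ge F^\circ$ and $16\hat\tau_i\ge2\tau_i$. So, outside an event of probability $\alpha/2$, every index $j$ used satisfies $e^j\ge\mu$, and $I_{i,jr}$ contains
$$I^\circ_{i,jr}=\mathcal J_i(\Lambda_{jr})\ \cup\ \big[\hat b_{i,1}\pm s_{i,1}\{2(1+r)\tau_i/\phi\}^{1/2}\big].$$

*The multiplicity.* We claim that, for fixed $j$ and $r$,
$$\mathbb P(b_i\notin I^\circ_{i,jr})\le\alpha_{jr}q_i. \tag{10}$$
If $y_i\ge y_{jr}$, then Lemmas 2(2) and 1(4) show that the second interval misses with probability at most
$$Q\{(1+r)y_i\}\le q_ie^{-ry_i/2}\le\alpha_{jr}q_i.$$
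If $y_i<y_{jr}$, then Theorem 1 shows that the first interval misses with probability at most $\alpha_{jr}Q(y_{jr})\le\alpha_{jr}q_i$. This proves (10).

Summing (10) over $i$, over $r$, and over all $j\le j(S)$ with $e^j\ge\mu$ gives at most
$$\frac\alpha{11}\cdot\frac{\pi^2}6\cdot\frac1{1-e^{-1}}<\frac\alpha4.$$
The intervals $\mathcal J_i\{\log(4S/\alpha)\}$ contribute a further $\alpha/4$. ∎

**Theorem 3 (Network lengths):** *Suppose that Assumption 1 holds and that every signal satisfies Assumption 2. Use the thresholds (3), with $c_1$ sufficiently large. There is $S_0=S_0(\alpha,\delta,p)$ such that, for $S\ge S_0$, these thresholds are stable whatever the spectra in $\mathcal G$.*

*Suppose further that at most $m$ signals are anomalous, where $3\le m\le S$. There is an event $\mathcal E$ of probability at least $1-C/S$ such that:*

1. *Every regular signal satisfies $\mathbb E(H_i^2\mathbf 1_{\mathcal E})\le C\max\{v(g_i)\log S,\ L_{g_i}(\log m)^2\}$.*
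2. *If a regular signal satisfies Assumption 3 and $v(g_i)\log S=o\{L_{g_i}(\log m)^2\}$, then $\mathbb E(H_i^2\mathbf 1_{\mathcal E})\le\{1+o(1)\}L_{g_i}(\log m)^2$.*
3. *Every signal, regular or not, satisfies $\mathbb EH_i^2\le CL_{g_i}(\log S)^2$. Under Assumption 3, $C$ may be replaced by $1+o(1)$ as $S\to\infty$.*

*Proof.* By Lemmas 1(2) and 3(1),
$$\mathbb P(|R_k/\mathbb ER_k-1|>1/3)\le2e^{-k/C}\qquad(k\ge4p).$$
Apply this to all signals with $k=K_0$ and $k=K_0^2$. Outside an event of probability $4Se^{-K_0/C}$, we obtain $\bar\tau_i/3\le\hat\tau_i\le8\bar\tau_i/3$, where
$$\bar\tau_i=c_1(\log S)\frac{(\mathbb ER_{i,K_0})^2}{\mathbb ER_{i,K_0^2}}\asymp c_1(\log S)\frac{\gamma_i(K_0)^2}{\gamma_i(K_0^2)}.$$
This proves stability for large $S$.

The same two lemmas show that $R_{i,p+1}\le C'\gamma_i(1)\log S$ for all $i$, with probability at least $1-2/S$. Here $C'$, like the constants implicit above, depends only on $\delta$ and $p$. Let $\mathcal E$ be the intersection of the two events.

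On $\mathcal E$, regular signals have $\hat\tau_i\asymp c_1\gamma_i(1)\log S$. For large $c_1$, none of them is counted. Hence $F\le m$, and $I_i\subset I_{i,j_0r}$ for $j_0=j(m)$ and every $r\le j_0$.

Write $\Lambda=\Lambda_{j_0r}$, and let $d$ be the corresponding tuning parameter. By Lemma 2,
$$\mathbb E(\hat b_{i,1}-\hat b_{i,d})^2\le C\gamma_i(\Lambda)/n_i\le CL_{g_i}(\Lambda)^2/\Lambda.$$
The half-length of $I_{i,j_0r}$ is at most the sum of its two constituent half-lengths and the distance between their centers. Let $H_i(\Lambda)$ be the half-length of $\mathcal J_i(\Lambda)$. For a regular signal, Lemma 2(4) and Minkowski's inequality give
$$\{\mathbb E(H_i^2\mathbf 1_{\mathcal E})\}^{1/2}\le C\{r\,v(g_i)\log S\}^{1/2}+\{\mathbb EH_i(\Lambda)^2\}^{1/2}+C\Lambda^{-1/2}L_{g_i}(\Lambda).$$

For part 1, take $r=1$. Then $\Lambda\le C\log m$, and Theorem 1(2) and Lemma 2(5) apply.

For part 2, note that $L_{g_i}(\log m)^2\le C(\log m)^3v(g_i)$, so the hypothesis forces $m\to\infty$. Let $r\to\infty$ so slowly that $r\le j_0$ and $r\,v(g_i)\log S=o\{L_{g_i}(\log m)^2\}$. Lemma 1(4) gives $\Lambda\sim\log m$, and Theorem 1(3) applies.

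Part 3 follows from Theorem 1 and the inclusion $I_i\subset\mathcal J_i\{\log(4S/\alpha)\}$. ∎

### A.6 Lower Bounds

A procedure is *equivariant* if adding $X_i\beta_i$ to signal $i$ shifts its interval by $b_i$ and leaves the other intervals unchanged. Likelihood intervals, WAMORE and Algorithm 1 all have this property.

**Theorem 4 (Lower bounds):** *Fix $\alpha,\epsilon\in(0,1)$ and consider equivariant procedures. The following statements hold uniformly over designs and spectra.*

1. *If an interval for one signal has coverage at least $1-e^{-\Lambda}$ throughout $\mathcal G$, then $\mathbb P_g\{H\le(1-\epsilon)L_g(\Lambda)\}\to0$ as $\Lambda\to\infty$, for every $g\in\mathcal G$.*

*Now let the $S$ signals be independent, let simultaneous coverage be at least $1-\alpha$ throughout $\mathcal G^S$, and fix any $g_1,\dots,g_S\in\mathcal G$. Let $S\to\infty$.*

2. *If each interval uses only its own signal, then $S^{-1}\sum_i\mathbb P\{H_i\le(1-\epsilon)L_{g_i}(\log S)\}\to0$.*
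3. *Let the procedure be arbitrary, and let $m\to\infty$ with $m\le S$. One can change at most $m$ of the spectra so that, with probability at least $1-\alpha-o(1)$, all but $\epsilon S$ of the unchanged signals satisfy*
$$H_i>(1-\epsilon)\max\big\{\sqrt{2v(g_i)\log S},\ L_{g_i}(\log m)\big\}. \tag{11}$$
*With only the first term of the maximum, this holds without changing any spectrum.*

**Remark 1:** *If the initial spectra are regular, part 3 produces a network with at most $m$ anomalous signals. It therefore matches parts 1 and 2 of Theorem 3. Independent signals satisfy Assumption 1 for every $\phi$, so the bound also applies to that larger model.*

Let $Z$ be the projection of $\Delta$ onto $\mathcal N$. It determines the data up to addition of $X\beta$. The GLS estimator under the true spectrum $g$ is independent of $Z$, and an equivariant interval equals this estimator plus an interval that depends only on $Z$. Consequently,
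$$\mathbb P_g(b\notin I\mid Z)\ge Q\{H^2/v(g)\}. \tag{12}$$
For independent signals, (12) holds conditionally on $(Z_1,\dots,Z_S)$, and the coverage events are conditionally independent.

The next lemma constructs a spectrum that inflates the velocity error while remaining hard to rule out.

**Lemma 5:** *Fix $\epsilon\in(0,1)$ and let $\Lambda$ be sufficiently large, depending only on $\epsilon$. For every design and every $g\in\mathcal G$, there is $g'\in\mathcal G$ with $g'\ge g$ and the following property. If $\Upsilon(Z)$ is the likelihood ratio of $Z$ under $g'$ against $g$, then the event*
$$\mathcal A=\Big\{\min(\Upsilon,1)\,Q\{(1-\epsilon)^2L_g(\Lambda)^2/v(g')\}\ge e^{-(1-\epsilon/4)\Lambda}\Big\}$$
*satisfies $\mathbb P_g(\mathcal A)\ge1-128/(\epsilon^2\Lambda)$.*

*Proof.* Put $\Lambda_0=(1-\epsilon/2)\Lambda$ and $x=(1-\epsilon)^2L_g(\Lambda)^2$. Lemma 2(5) gives $L_g(\Lambda_0)^2>x$. Hence some $\rho$ satisfies $nJ_g(\rho)+nx/\rho\le2\Lambda_0$. Take $g'=\max(g,\rho)$. Then $\Sigma_{g'}\succeq\rho I$ and $v(g')\ge\rho/n$.

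Restrict all quadratic forms to $\mathcal N$. Let $r_j\in(0,1]$ be the ordered eigenvalues of $\Sigma_g$ relative to $\Sigma_{g'}$. Let $z_j$ be the ordered eigenvalues of $\Sigma_{\min(g/\rho,1)}$, with orthonormal eigenvectors $U_j$. Since
$$\Sigma_{g'}-\Sigma_g=\rho(I-\Sigma_{\min(g/\rho,1)}),$$
the min-max principle gives $r_j\ge z_j$. Jensen's inequality and (7) now yield
$$\sum_jh(r_j)\le\sum_jh(z_j)\le\frac1\pi\int_0^\pi h(g/\rho)\sum_j|\hat U_j|^2\le nJ_g(\rho).$$
Thus
$$\sum_jh(r_j)+nx/\rho\le2\Lambda_0. \tag{13}$$

Under $g$, $-\log\Upsilon$ is distributed as $\frac12\sum_j\{(r_j-1)\xi_j^2-\log r_j\}$. Its mean is $\frac12\sum_jh(r_j)$, and its variance is
$$\tfrac12\sum_j(1-r_j)^2\le\sum_jh(r_j)\le2\Lambda.$$
By Chebyshev's inequality, it exceeds its mean by more than $\epsilon\Lambda/8$ with probability at most $128/(\epsilon^2\Lambda)$. For large $\Lambda$, Lemma 1(4) gives $Q(nx/\rho)\ge\exp\{-nx/(2\rho)-\epsilon\Lambda/8\}$. Combining these bounds with (13) proves the lemma. ∎

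*Proof of Theorem 4.* For an interval based on one signal, (12) and Lemma 5 give
$$\mathbb P_{g'}(b\notin I)\ge\mathbb E_g\big[\Upsilon\,Q\{H^2/v(g')\}\big]\ge e^{-(1-\epsilon/4)\Lambda}\big[\mathbb P_g\{H\le(1-\epsilon)L_g(\Lambda)\}-o(1)\big]. \tag{14}$$
Part 1 follows immediately.

For part 2, take $\Lambda=\log S$ and give every signal its spectrum $g_i'$. By independence, the miss probabilities sum to at most $-\log(1-\alpha)$. Summing (14) over $i$ proves the claim.

For part 3, take $\Lambda=\log m$. Replace each $g_i$ by $g_i'$ independently with probability $\varpi=m/(2S)$. Given all the $Z_i$, the replacements remain independent, with probabilities
$$\frac{\varpi\Upsilon_i}{1-\varpi+\varpi\Upsilon_i}\ge\varpi\min(\Upsilon_i,1).$$
Since $v(g_i')\ge v(g_i)$, inequality (12) bounds the conditional probability of simultaneous coverage by $\prod_i(1-\pi_i)$, where
$$\pi_i=\max\big[\varpi\min(\Upsilon_i,1)\,Q\{H_i^2/v(g_i')\},\ Q\{H_i^2/v(g_i)\}\big].$$

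Let $N_0$ count the signals for which $\mathcal A_i$ occurs and (11) fails. For large $S$ we have $Q\{2(1-\epsilon)^2\log S\}\ge S^{-1+\epsilon/4}$. Each counted signal therefore has $\pi_i\ge m^{\epsilon/4}/(2S)$, and
$$1-\alpha\le\mathbb E\exp\{-N_0m^{\epsilon/4}/(2S)\}.$$
It follows that $N_0\le\epsilon S/2$ with probability at least $1-\alpha-o(1)$.

With probability tending to one, at most $m$ spectra are replaced. By Lemma 5 and Markov's inequality, with probability tending to one $\mathcal A_i$ fails for at most $\epsilon S/2$ unchanged signals. The conclusion thus holds on average over the replacements, and hence for some fixed set of at most $m$ of them.

Using only the second term of $\pi_i$, with no replacements, gives the last assertion. ∎

**Proposition 1 (Parametric models):** *Let $g_i=\sigma_i^2\omega+\varsigma_i^2\omega^2$ with $\sigma_i>0$, and require coverage only for the spectra $g_i+\rho_i$ with $\rho_i\ge0$. Theorem 4 remains true with $L_{g_i}(\Lambda)$ replaced by $\sqrt\pi\,\sigma_i\Lambda/n_i$, provided that $\max_i\Lambda/n_i\to0$ for the value of $\Lambda$ concerned.*

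*Proof.* In Lemma 5, take $x=(1-\epsilon)^2\pi\sigma^2\Lambda^2/n^2$ and $g'=g+\rho$ with $\rho=\pi\sigma^2\Lambda_0/n$. It suffices to check (13).

Now $r_j=z_j/(1+z_j)$, where the $z_j$ are the eigenvalues of $\Sigma_g/\rho$ on $\mathcal N$. The function
$$h_1(z)=h\{z/(1+z)\}=\log(1+1/z)-1/(1+z)$$
is convex and decreasing, and its integral over $(0,\infty)$ is one. Jensen's inequality, (7) and dominated convergence give
$$\sum_jh(r_j)\le\frac n\pi\int_0^\pi h_1(\sigma^2\omega/\rho)=\{1+o(1)\}\Lambda_0.$$
Since $nx/\rho=\Lambda_0(1-\epsilon)^2/(1-\epsilon/2)^2$, inequality (13) holds eventually. ∎

Because $\alpha<1$ is arbitrary in Theorem 4(2), this also proves the statement on vanishing coverage in Section 5.1.

## B Designs and Computation

### B.1 The Trajectory Model

Let $X$ contain an intercept, a trend, sinusoids with fixed frequencies in $(0,\pi]$, offsets, and exponential relaxations with fixed time constants. Let the events occur at fixed distinct interior fractions of the record, dividing it into segments.

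Choose a real polynomial $\psi$ with $\psi(1)=1$ whose associated lag filter annihilates the sinusoids and exponentials. Let $q_0$ be its degree. Call day $t$ *clean* if days $t-q_0,\dots,t$ are observed and lie in one segment. Without seasonal and relaxation terms, every observed day is clean. Constants in this subsection may depend on the trajectory and missingness models.

**Proposition 2:** *Let $n\to\infty$ and $M^2=o(n)$.*

1. *Suppose that at most 40% of days are missing, in any pattern, and that a fixed positive fraction of days is clean. Then Assumption 2 eventually holds with $\delta=1/5$.*
2. *Suppose that the observation indicators form the stationary Markov chain of Voirol et al. (2026). That is, each indicator copies its predecessor with a fixed probability below one, and is otherwise a new Bernoulli draw, here with mean above $\delta$. Then, for each fixed large $d$, with probability tending to one all blocks are dense, Assumption 2 holds, and $ns_d^2\le1+Cd^{-1/2}$.*

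*Proof.* Let $a^*$ be weights on clean days that sum to zero in each segment and satisfy $\sum_tta_t^*=1$. Applying them to the filtered series gives unbiased weights $a$ with $\hat a(\lambda)=\psi(e^{-\mathrm i\lambda})\hat a^*(\lambda)$. Since $|\psi(e^{-\mathrm i\lambda})-1|\le C\omega(\lambda)$, both $\|a\|$ and $\|A-A^*\|$ are at most $C\|a^*\|$. Hence
$$s_d\le\|A^*\|+C(n/d)\|a^*\|. \tag{15}$$

For part 1, the ignored remainder and the non-dense blocks each contain at most $(n+1)/5$ observations. The dense blocks therefore contain at least $(n+1)/5$, so $D\ge M/5$.

Some segment has at least $n/C$ clean days. Take $a^*$ proportional to the difference between the means of the last and first thirds of these days. Their mean times differ by at least $n/C$. Thus $\|A^*\|^2\le C/n$ and $\|a^*\|^2\le C/n^3$, and (15) gives $ns_1^2\le C$.

For part 2, the indicators have summable autocovariances. By Chebyshev's inequality, some block fails to be dense with probability at most $CM/\ell\to0$. By the ergodic theorem, with probability tending to one a fixed positive fraction of days is clean in the whole record, and also in the first and last $\lceil n/d\rceil$ days of each segment. The first property bounds $ns_1^2$ as in part 1.

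Now let $a^*$ be proportional to the sum, over segments, of the difference between the means of the clean days in the two end windows. The normalizing constant is $n\{1-O(1/d)\}$. Hence $\|A^*\|^2\le\{1+O(1/d)\}/n$ and $\|a^*\|^2\le Cd/n^3$. Inequality (15) completes the proof. ∎

### B.2 Computational Cost

Under the working spectrum, differences of consecutive observations have a tridiagonal covariance matrix. Thus $\hat b_d$ and $s_d$ require $O(np^2)$ operations.

Differences of consecutive block means also have a tridiagonal covariance under a random walk, and it can be computed in $O(n)$ operations. The remaining work for the $R_k$ and for the recursion in (2) is polynomial in $\bar k$ and does not involve $n$.

For fixed $\alpha$, Algorithm 1 uses $O(\log S)$ distinct values of $\Lambda$, and $\bar k=O(\log^4S)$. Its cost per signal is therefore $O(np^2\log S)$ plus a polynomial in $\log S$. The signals can be processed in parallel, since the only quantity they share is the count $F$.
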